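# A Change-of-Variables Proof of the Laplace–Fisher Gate Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

The score of an Ornstein–Uhlenbeck (OU) marginal can be estimated by blending the Tweedie and target-score signals with a matrix coefficient, called a gate. Duston and Bui-Thanh proved that the gate of least conditional risk is

$$
G_\star=\alpha^2\bigl(\alpha^2I+\gamma\,\mathbb E[-\nabla^2\log p_0(X_0)\mid Y_t=y]\bigr)^{-1},
\qquad \alpha=e^{-t},\quad \gamma=1-e^{-2t}.
$$

Their proof sets up a matrix regression and evaluates its two moment matrices separately. We give a proof that uses neither the regression nor those matrices. A gate is a change of variables in the integral defining the marginal density. Differentiating that integral twice gives the variance of every blend as a constant plus an explicit quadratic, whose minimizer is $G_\star$. The argument needs no additional hypothesis. It also shows that the inverted matrix is always positive definite, so its invertibility need not be assumed.

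---

The main symbols are listed below.

| Notation | Meaning |
|---|---|
| $p_0,\ p_t$ | target density and density of the noisy state $Y_t$ |
| $F,\ \rho$ | joint density of $(X_0,Y_t)$, and density of $X_0$ given $Y_t=y$ |
| $s_0,\ s_t$ | scores $\nabla\log p_0$ and $\nabla\log p_t$ |
| $b,\ c,\ \delta$ | Tweedie signal, target-score signal, and $c-b$ |
| $G,\ z_G,\ \mathcal R(G)$ | gate, gated signal $b+G\delta$, and its risk |
| $H_0,\ H,\ A$ | $-\nabla^2\log p_0$, its mean under $\rho$, and $\alpha^2I+\gamma H$ |

One query $(y,t)$, with $y\in\mathbb R^d$ and $t>0$, is fixed throughout. The symbols $\mathbb E$ and $\operatorname{Var}$ refer to $\rho$ at that query. A gate is thus a single matrix, and it is held constant whenever we differentiate in $y$.

## 1 Introduction

### 1.1 Scores as posterior averages

A reverse-diffusion sampler needs the score $s_t$ of a noisy version of its target. This score is a posterior average in two ways. Tweedie's identity averages a rescaled noise residual $b$ [5], and the target-score identity averages a rescaled clean score $c$ [3].

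### 1.2 A family of identities and its best member

Every blend $z_G=b+G(c-b)$ has the same mean, so one asks which matrix $G$ gives the least variance. The answer is the Laplace–Fisher Gate Identity (LFGI) of Duston and Bui-Thanh [4, Theorem 6.5], displayed in the abstract.

Their proof regresses $b$ on $\delta=c-b$. It derives the matrix normal equation and identifies $\delta$ with a multiple of the posterior score. It evaluates the cross moment by integration by parts. It then identifies the covariance of $\delta$ with a Fisher information, and converts that into a Hessian average by Bartlett's identity.

### 1.3 Why the regression moments are unnecessary

Translating the integration variable gives, for every matrix $G$,

$$
p_t(y)=\int F\bigl(w+\alpha^{-1}G^\top y,\ y\bigr)\,\mathrm dw .
$$

The gradient in $y$ of the log-integrand is exactly $z_G$. The second derivative of the logarithm of an integral is the variance of the first derivative of the log-integrand, plus the mean of its second derivative. The integral does not depend on $G$. Hence minimizing the variance of $z_G$ amounts to minimizing the mean curvature of $-\log F$ along the direction that $G$ selects. That curvature can be read directly from the formula for $F$.

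### 1.4 Main contribution

We turn this observation into a complete proof of LFGI. One calculation gives the mean and variance of every gated signal (Lemma 4.1), and the theorem follows by minimizing a quadratic in one vector (Theorem 5.1). Appendix A contains the whole argument. It uses only calculus, and does not assume even the two score identities.

## 2 Related Work

The gate formula is due to Duston and Bui-Thanh [4], whose proof is the only earlier one we know. Kahouli et al. [6] optimize a scalar coefficient at each query. Young et al. [13, Proposition 3] optimize a matrix coefficient for the variance averaged over queries. Li et al. [7, Appendix E.2] give the linear coefficient for a general Stein control variate that is optimal in the Loewner order. The target-score identity appears in Blachman [2], and one of its proofs in [3, Appendix A.1] uses the substitution above with $G=I$.

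The strategy used here comes from the literature on the EM algorithm. The second-derivative rule in Section 1.3 is Louis's identity [8]. Meng and van Dyk [9] reparametrize missing data and minimize the augmented information, using the fact that the observed information does not change. Our substitution is a partially noncentered parametrization in the sense of [10]. The closest calculation we know is that of Tan [11, Theorem 1], who obtains a two-term quadratic and its resolvent minimizer for a Gaussian state-space model, where the Hessian is constant.

Curvature of a joint density along oblique directions also underlies the variational formula of Ball, Barthe and Naor [1] for the Fisher information of a marginal. The case $G=0$ of our variance formula is the known second-order Tweedie formula; see [12, Appendix C]. What we add is the identification of gates with such reparametrizations, and the resulting proof of LFGI. The proof invokes none of the results cited in this section.

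## 3 Theory: From the Joint Density to Gated Signals

### 3.1 The OU model and the conditional risk

**Definition 3.1 (Joint density and posterior).** Let $X_0\sim p_0$ and $Y_t=\alpha X_0+\sqrt\gamma\,\xi$, where $\alpha=e^{-t}$, $\gamma=1-e^{-2t}$, and $\xi$ is an independent standard Gaussian vector. Set

$$
F(x,y)=p_0(x)\,(2\pi\gamma)^{-d/2}\exp\Bigl(-\frac{\|y-\alpha x\|^2}{2\gamma}\Bigr),
\qquad
p_t(y)=\int F(x,y)\,\mathrm dx,
\qquad
\rho=\frac{F(\cdot,y)}{p_t(y)}.
\tag{1}
$$

**Definition 3.2 (Signals and risk).** For $G\in\mathbb R^{d\times d}$, set

$$
b=\frac{\alpha x-y}{\gamma},\qquad
c=\frac{s_0(x)}{\alpha},\qquad
\delta=c-b,\qquad
z_G=b+G\delta,\qquad
\mathcal R(G)=\mathbb E\|z_G-s_t(y)\|^2 .
$$

### 3.2 Regularity

**Assumption 3.3 (Smoothness, moments and decay).**

(a) The density $p_0$ is positive and $C^2$ on an open set $U\subseteq\mathbb R^d$, and zero outside $U$.

(b) The functions $\|b\|^2$, $\|\delta\|^2$ and $\|H_0\|$ are integrable under $\rho$.

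(c) Integration by parts leaves no boundary term: $\int_U\partial_{x_j}(f\rho)\,\mathrm dx=0$ for $f\in\{1,b_i,\delta_i\}$ and all $i,j$.

This is [4, Assumption 3.3] written out. That assumption asks for enough decay to justify three integrations by parts, namely those in the target-score identity and in [4, Lemmas 6.3 and 6.4]. They are the cases $f=1$, $f=b_i$ and $f=\delta_i$, respectively.

The next statement is not needed for the theorem. It shows that (c) is automatic in the usual settings, including $U=\mathbb R^d$.

**Proposition 3.4 (Continuous targets).** *If (a) and (b) hold and $p_0$ is continuous on $\mathbb R^d$, then (c) holds.*

The proof is in Appendix B.

## 4 The Matrix-Gate Risk in Closed Form

We examine the gated signal in one direction $v$ at a time. The gate then enters only through the vector $u=G^\top v$.

**Lemma 4.1 (Mean and variance of a gated signal).** *Under Assumption 3.3, let $G\in\mathbb R^{d\times d}$, $v\in\mathbb R^d$, $u=G^\top v$ and $H=\mathbb E[H_0]$. Then $\mathbb E[z_G]=s_t(y)$ and*

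$$
\operatorname{Var}(v^\top z_G)
=v^\top\nabla^2\log p_t(y)\,v+\frac{u^\top Hu}{\alpha^2}+\frac{\|v-u\|^2}{\gamma}.
\tag{2}
$$

The proof is in Appendix A.1.

In (2), the gate splits a displacement $v$ of the observation into a part $u$ carried by the clean term $\alpha X_0$ and a part $v-u$ carried by the noise. Each part contributes the mean curvature of its own negative log-density. The first term is the same for all gates.

## 5 Laplace–Fisher Gate Identity

### 5.1 The optimal gate theorem

The last two terms of (2) have zero gradient in $u$ exactly when $(\alpha^2I+\gamma H)u=\alpha^2v$. This equation is the gate formula.

**Theorem 5.1 (LFGI; Duston and Bui-Thanh).** *Under Assumption 3.3, the matrix $A=\alpha^2I+\gamma H$ is positive definite, and*

$$
G_\star=\alpha^2\bigl(\alpha^2I+\gamma\,\mathbb E[H_0(X_0)\mid Y_t=y]\bigr)^{-1}
$$

*is the unique minimizer of $\mathcal R$ over $\mathbb R^{d\times d}$. It also minimizes $\operatorname{Var}(v^\top z_G)$ for every $v\in\mathbb R^d$.*

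The proof is in Appendix A.2.

The statement in [4] takes invertibility of $A$ as a hypothesis. Here it is a conclusion, even when $H$ is indefinite, so no Moore–Penrose variant is needed.

### 5.2 The value of the optimal risk

Summing (2) over the coordinate vectors gives

$$
\mathcal R(G)=\Delta\log p_t(y)+\alpha^{-2}\operatorname{Tr}(GHG^\top)+\gamma^{-1}\|I-G\|_F^2 .
$$

Since $G_\star=\alpha^2A^{-1}$ and $I-G_\star=\gamma HA^{-1}$, the minimum is

$$
\mathcal R(G_\star)=\Delta\log p_t(y)+\operatorname{Tr}(HA^{-1}).
$$

As a check, a Gaussian target with precision $P$ has $H=P$ and $\nabla^2\log p_t=-PA^{-1}$. Its optimal risk is therefore zero, in agreement with [4, Proposition 5.2].

## 6 Discussion

### 6.1 What this paper establishes

LFGI follows from two derivatives of $\log F$ along a single direction. The table shows what becomes of each ingredient of the original proof.

| Ingredient in [4] | Role here |
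|---|---|
| Tweedie and target-score identities | Not assumed; they are the cases $G=0$ and $G=I$ of Lemma 4.1 |
| $\alpha\delta$ is the posterior score (Lemma 3.5) | Not used |
| Matrix normal equation (Proposition 4.3) | Replaced by minimizing (2) in the vector $u$ |
| Cross moment of $b$ and $\delta$ (Lemma 6.3) | Not computed |
| Covariance of $\delta$ as a Fisher information and a Hessian average (Lemmas 6.2 and 6.4) | Not computed; $H_0$ enters directly through the second derivative of $\log F$ |

### 6.2 Limitations

The original proof is also elementary, and Louis's identity is a close relative of Bartlett's. The saving comes from differentiating in a direction that yields the whole variance at once.

Both proofs discard the same boundary terms, and some condition on those terms is unavoidable. Let $p_0$ be uniform on $(0,1)$ and take $y>\alpha$. Then $H=0$, so the formula would give $G=1$. However, $z_G=(1-G)b$ and $\mathbb E[b]=s_t(y)<0$, so the risk is minimized at $G=1-s_t(y)^2/\mathbb E[b^2]<1$.

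We treat only the population identity. The finite-reference bounds and density-evaluation results of [4] are separate matters.

## Appendix A. Proof of the Laplace–Fisher Gate Identity

### A.1 Proof of Lemma 4.1

Consider the commuting directional derivatives

$$
D=v\cdot\nabla_y,\qquad L=D+\alpha^{-1}u\cdot\nabla_x .
$$

Since $L(y-\alpha x)=v-u$, formula (1) gives, for $x\in U$,

$$
L\log F=u^\top c+(v-u)^\top b=v^\top z_G,
\qquad
L^2\log F=-\frac{u^\top H_0u}{\alpha^2}-\frac{\|v-u\|^2}{\gamma}.
\tag{3}
$$

The operator $L-D$ differentiates only in $x$, and $DF=(v^\top b)F$. By Assumption 3.3(c), both

$$
(L-D)F
\qquad\text{and}\qquad
(L^2-D^2)F=(L-D)\bigl[v^\top(z_G+b)F\bigr]
$$

therefore have integral zero over $U$. Hence

$$
\int_U L^kF\,\mathrm dx=\int_U D^kF\,\mathrm dx=D^kp_t,\qquad k=1,2.
\tag{4}
$$

Differentiation under the integral is valid because the Gaussian kernel has bounded derivatives and $p_0$ is integrable.

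Now $LF=F\,L\log F$ and $L^2F=F\,[(L\log F)^2+L^2\log F]$, and each term is integrable by Assumption 3.3(b). Dividing (4) by $p_t$ and using (3) gives

$$
\mathbb E[v^\top z_G]=\frac{Dp_t}{p_t},
\qquad
\mathbb E[(v^\top z_G)^2]=\frac{D^2p_t}{p_t}+\frac{u^\top Hu}{\alpha^2}+\frac{\|v-u\|^2}{\gamma}.
$$

The first equation holds for every $v$, so $\mathbb E[z_G]=s_t(y)$. Subtracting its square from the second gives (2). ∎

### A.2 Proof of Theorem 5.1

By (2), there is a number $\kappa_v$, independent of $G$, such that

$$
\operatorname{Var}(v^\top z_G)=\kappa_v+\frac{u^\top Au-2\alpha^2u^\top v}{\alpha^2\gamma},
\qquad u=G^\top v.
\tag{5}
$$

If $v^\top Av\le0$ for some $v\ne0$, then $G=\lambda I$ with $\lambda$ large would make this variance negative. So the symmetric matrix $A$ is positive definite, and (5) is smallest exactly when $u=\alpha^2A^{-1}v=G_\star^\top v$.

Because $\mathbb E[z_G]=s_t(y)$, we have $\mathcal R(G)=\sum_i\operatorname{Var}(e_i^\top z_G)$, where the $e_i$ are the coordinate vectors. The $i$th term is smallest exactly when $G$ and $G_\star$ have the same $i$th row. Thus $G_\star$ is the unique minimizer of $\mathcal R$. ∎

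## Appendix B. Proof of Proposition 3.4

We use a standard cutoff argument. Let $f\in\{1,b_i,\delta_i\}$. On $U$ we have $\partial_{x_j}\rho=\alpha\delta_j\rho$, and $\partial_{x_j}f$ is an affine function of $H_0$. By (b), the functions $f\rho$, $f\delta_j\rho$ and $\partial_{x_j}(f\rho)$ are integrable.

Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Put $g_n=\chi(n^{-1}\log\rho)\,f\rho$ on $U$, and $g_n=0$ elsewhere. It vanishes on the open set $\{\rho<e^{-2n}\}$, which contains the complement of $U$. So $g_n\in C^1(\mathbb R^d)$, and on $U$

$$
\partial_{x_j}g_n=\chi(n^{-1}\log\rho)\,\partial_{x_j}(f\rho)+\frac{\alpha}{n}\,\chi'(n^{-1}\log\rho)\,f\delta_j\rho .
$$

Both $g_n$ and $\partial_{x_j}g_n$ are integrable. On almost every line parallel to $e_j$, the function $g_n$ therefore tends to zero at both ends, and Fubini's theorem gives $\int\partial_{x_j}g_n\,\mathrm dx=0$. Dominated convergence as $n\to\infty$ yields (c). ∎
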